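\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.3in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\ds}{\textup{d}}
\newcommand{\Hs}{H^\star}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\load}{\operatorname{load}}

\begin{document}

\title{Densest Subgraph with Predictions:\\ Smaller Loss and a Tight Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bui, Nguyen, and Vu showed that a prediction with error $\epsilon$ yields roughly a $1-O(\epsilon)$ approximation for densest subgraph and densest at-most-$k$ subgraph. We improve both results. For densest subgraph, we reduce the loss to an arbitrarily small constant fraction of $\epsilon$, still in linear time. For densest at-most-$k$ subgraph, we obtain in polynomial time a ratio equal to the squared cosine of the angle between the prediction and the optimal solution. For a predicted set, this is precision times recall. In particular, absolute or squared error $\epsilon$ gives the ratio $1-\epsilon$. This ratio can be approached in linear time, and it is optimal for every $\epsilon\in(0,1)$ under the Small Set Expansion Hypothesis.
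\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge1$ edges. If a node set $X$ induces $e(X)$ edges, its density is
\[
\ds(X)=\frac{e(X)}{|X|},
\]
with $\ds(\emptyset)=0$. In the densest subgraph problem we maximize $\ds(X)$ over all sets. In the NP-hard densest at-most-$k$ subgraph problem, only sets with $|X|\le k$ are feasible, where $2\le k\le n$.

Bui, Nguyen, and Vu \cite{BNV} studied both problems when a classifier predicts which nodes lie in an optimal solution. The number of mistakes is bounded, but an adversary chooses where they are. Their algorithm adds the nodes with the most neighbors in the predicted set and then, if necessary, trims nodes of low degree. Its loss is a constant multiple of the prediction error. We ask how much of this loss is necessary, and find different answers for the two problems.

\paragraph{The cost of adding and trimming.}
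Even when the optimal solution is large, the ratio derived in \cite{BNV} for the at-most-$k$ problem is
\[
\frac{1-\epsilon}{(1+\epsilon+\epsilon/(1-\epsilon))^2}=1-5\epsilon+O(\epsilon^2),
\]
where $\epsilon$ bounds the false positives and the false negatives as fractions of the optimal set. The classifiers in their experiments have $\epsilon\approx0.2$ and $\epsilon\approx0.5$, where this ratio is about $0.38$ and $0.08$. Our guarantees at these points are $0.64$ and $0.25$. Rounding predicted probabilities to bits costs more: for squared error $\epsilon$, their ratio becomes $1-20\epsilon+O(\epsilon^2)$, while ours is $1-\epsilon$.

\paragraph{Related work.}
Densest subgraph is solvable exactly by maximum flow \cite{Goldberg}, and peeling gives a $1/2$ approximation in $O(n+m)$ time \cite{Charikar}. Chekuri, Quanrud, and Torres \cite{CQT} obtained a $1-\gamma$ approximation in $\tilde O(m/\gamma)$ time. Recently, Grigorescu and Taziki \cite{GT} removed the factors of $\log n$, with running time $O((n+m)\gamma^{-3}\log(1/\gamma))$. These algorithms use no predictions, and their running times grow as the loss $\gamma$ tends to zero.

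The at-most-$k$ problem is nearly as hard to approximate as densest $k$ subgraph \cite{AC}. For the latter, approximation within a factor $n^{1/4+\gamma}$ \cite{BCCFV} and a ratio of about $k/n$ (see \cite{FL}) are known. Bampis, Escoffier, and Xefteris \cite{BEX} use predictions for densest $k$ subgraph on dense graphs with $k=\Omega(n)$. Tu et al.\ \cite{TSNG} refine a given set by a prescribed number of changes, and obtain constant ratios when that number is $\Omega(n)$. Davies, Vassilvitskii, and Wang \cite{DVW} warm-start push-relabel from a predicted flow, whereas our predictions concern only nodes. We know of no earlier improvement on \cite{BNV} in their model.

\paragraph{Our results.}
Fix an optimal solution $\Hs$ of the problem under discussion. We write $h=|\Hs|$ and $\lambda=\ds(\Hs)$, and let $g\in\{0,1\}^V$ be the indicator vector of $\Hs$. Note that $1/2\le\lambda\le(h-1)/2$. We let $e(v,X)$ count the neighbors of $v$ in $X$, and $e(X,Y)$ the edges between disjoint sets $X$ and $Y$. For a vector $x$, we write $x(X)=\sum_{v\in X}x_v$, and $\|x\|$ is its Euclidean norm. Finally, $a^+=\max\{a,0\}$. Numerical inputs are rational, and our linear time bounds charge unit cost for arithmetic.

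We use the two prediction models of \cite{BNV}.

\begin{definition}
A set $S$ is a $(1-\epsilon)$-partial solution if $|\Hs\setminus S|\le\epsilon h$ and $|S\setminus\Hs|\le\epsilon h$, where $0\le\epsilon<1$.
\end{definition}

\begin{definition}
For $p>0$, a vector $o\in[0,1]^V$ is an $(\epsilon,\ell_p)$-probabilistic predictor if $\sum_v|o_v-g_v|^p\le\epsilon h$.
\end{definition}

For both problems, the ratios in \cite{BNV} are $1-O(\epsilon+1/h)$ in the first model and $1-2^p\cdot O(\epsilon+1/h)$ in the second, and the algorithms take $\epsilon$ as input. Our algorithms do not need $\epsilon$, and our ratios have no $1/h$ term.

\begin{theorem}[Main result 1]\label{thm:ds}
Let $\Hs$ be a densest subgraph. Given any $S\subseteq V$ and $\eta\in(0,1]$, a deterministic $O(m/\eta+n/\eta^2)$-time algorithm finds a set of density at least
\[
\left(1-\eta\,\frac{|S\triangle\Hs|}{|\Hs|}\right)\ds(\Hs).
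\]
Within this time bound we therefore obtain
\begin{enumerate}
\item the ratio $1-2\eta\epsilon$ from a $(1-\epsilon)$-partial solution;
\item the ratio $1-2^p\eta\epsilon$ from an $(\epsilon,\ell_p)$-probabilistic predictor.
\end{enumerate}
\end{theorem}

The running time does not depend on $\epsilon$, which may tend to zero with $n$. Reaching the same accuracy with \cite{GT} costs a factor of more than $(\eta\epsilon)^{-3}$ in time, up to constants. The algorithm is \textbf{consistent}, as it is exact when $S=\Hs$. It is also \textbf{robust}: its ratio is at least $1-\eta$ for every $S$.

With a size constraint, the loss can no longer be made a small fraction of the error. The next two theorems determine what is achievable.

\begin{theorem}[Main result 2]\label{thm:amk}
Let $\Hs$ be a densest at-most-$k$ subgraph. Given any nonzero $o\in[0,1]^V$, a deterministic polynomial-time algorithm finds a set of at most $k$ nodes with density at least
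\[
\cos^2(o,g)\cdot\ds(\Hs),\qquad\text{where}\quad\cos^2(o,g)=\frac{\langle o,g\rangle^2}{\|o\|^2\,\|g\|^2}.
\]
In polynomial time we also obtain
\begin{enumerate}
\item the ratio $(1-\epsilon)^2$ from a $(1-\epsilon)$-partial solution;
\item the ratio $1-\epsilon$ from an $(\epsilon,\ell_p)$-probabilistic predictor with $p\le2$, and the ratio $1-2^{p-2}\epsilon$ for a given $p>2$.
\end{enumerate}
For every $\eta\in(0,1)$, the ratios in Parts 1 and 2 can be attained up to an additive $\eta$ in deterministic $(n+m)\cdot\mathrm{poly}(1/\eta)$ time.
\end{theorem}

If $o$ is the indicator vector of a set $S$, then
\[
\cos^2(o,g)=\frac{|S\cap\Hs|}{|S|}\cdot\frac{|S\cap\Hs|}{|\Hs|}=\text{precision}\times\text{recall}.
\]

\begin{theorem}[Main result 3]\label{thm:hard}
Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all constants $\epsilon\in(0,1)$ and $\eta>0$, no randomized polynomial-time algorithm achieves the ratio $1-\epsilon+\eta$ for densest at-most-$k$ subgraph when given a set $S$ with $|S\triangle\Hs|\le\epsilon|\Hs|$.
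\end{theorem}

The indicator vector $o$ of such a set is an $(\epsilon,\ell_p)$-probabilistic predictor for every $p$, and it has $\cos^2(o,g)\ge1-\epsilon$ by \eqref{eq:cos} below. Under these assumptions, therefore, \emph{the approximation threshold for $p\le2$ is exactly $1-\epsilon$}. Likewise, for every $\gamma\in(0,1)$, the threshold under the promise $\cos^2(o,g)\ge\gamma$ is exactly $\gamma$.

\paragraph{Paper organization.}
Section~\ref{sec:alg} proves Theorems~\ref{thm:ds} and~\ref{thm:amk}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Algorithms}\label{sec:alg}

\subsection{Learning-Augmented Algorithm for Densest Subgraph}

\paragraph{Hard Predictions.}
Let $\Delta=|S\triangle\Hs|$ and $\gap(X)=\lambda|X|-e(X)\ge0$. We approximately minimize $\gap(X)$ plus a penalty proportional to $|X\triangle S|$, and we halve the penalty in each round. Penalizing the distance from a reference set is familiar from flow-based cut improvement \cite{AL}. Here it lets us charge the error of each flow computation to $\Delta$ instead of $h$.

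First run peeling \cite{Charikar} to find $D_0$ with $\ds(D_0)\ge\lambda/2$. Let $\theta_0$ be the largest power of two, possibly with a negative exponent, that is at most $\ds(D_0)$. Then $\lambda/4\le\theta_0\le\lambda$. Every node of $\Hs$ has degree at least $\lambda$, since otherwise removing it would increase the density. We may thus delete from $V$ and $S$ all nodes whose degree in the input is below $\ds(D_0)$. This preserves $\Hs$, does not increase $\Delta$, and ensures $\lambda|V|\le4m$.

Our subroutine is push-relabel \cite{GoldbergTarjan} with the lowest-label rule, stopped at a sparse level cut as in \cite{HRW}. Truncated flow computations were applied to densest subgraph in \cite{CQT}, and \cite{GT} used geometrically shrinking instances to obtain linear time. What we need is an error proportional to the size of the output.

\begin{lemma}\label{lem:flow}
Let $\theta\le\theta_0$ be a power of two and let $Z\subseteq V$. For $v\in Z$, let $w_v$ be an integer multiple of $\min\{1,\theta\}$, of either sign. In $O(m\lambda/\theta+n(\lambda/\theta)^2)$ time, we can find $Y\subseteq Z$ with
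\[
e(Y)-w(Y)+\theta|Y|\ \ge\ \max_{Y'\subseteq Z}\bigl(e(Y')-w(Y')\bigr).
\]
\end{lemma}

\begin{proof}
Let $q=\max\{1,1/\theta\}$ and $\tau=\theta/(4\theta_0)\le\theta/\lambda$. Split each edge inside $Z$ into $q$ tokens of mass $1/q$, and give each token to one of its endpoints. The load of a node is the mass it holds. Call $v$ \emph{active} if $\load(v)>w_v$, in which case $\load(v)\ge w_v+1/q$. All nodes start at level $0$. Let $Z_j$ denote the set of nodes at level at least $j$.

Repeatedly choose an active node $v$ of the lowest level, say $i$.
\begin{itemize}
\item If $v$ holds a token whose other endpoint is at level $i-1$, push the token to that endpoint.
\item Otherwise raise $v$ to level $i+1$. If $i\ge1$ and now $|Z_{i-1}|\le(1+\tau)|Z_{i+1}|$, return $Y=Z_i$.
\end{itemize}
If no node is active, return $Y=\emptyset$. Both operations preserve two invariants. A token held at level $j$ has its other endpoint in $Z_{j-1}$, and every $v\in Z_1$ has $\load(v)\ge w_v$.

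For every $Y'$ we have $e(Y')\le\load(Y')$, and hence
\[
e(Y')-w(Y')\le\sum_{v\in Z}(\load(v)-w_v)^+.
\]
This proves the claim if no node is active. If we return $Z_i$, then all active nodes lie in $Z_i$, so the right side equals $\load(Z_i)-w(Z_i)$. A token held in $Z_i$ either belongs to an edge inside $Z_i$ or joins levels $i$ and $i-1$. Therefore
\[
\load(Z_i)-e(Z_i)\le e(Z_{i-1}\setminus Z_{i+1})\le\lambda\tau|Z_{i+1}|\le\theta|Z_i|,
\]
as required.

We now bound the time. The sets $Z_j$ only grow, and the stopping test for $i$ is made whenever $Z_{i+1}$ grows. Until the last operation, we thus have $(1+\tau)|Z_{i+1}|\le|Z_{i-1}|$ for all $i\ge1$. So the final sets satisfy $\sum_{j\ge0}|Z_j|=O(|V|/\tau)$, which bounds the number of raises.

A token that $v$ cannot push need not be examined again until $v$ is raised. A token that $v$ pushes can come back only from a higher level. Hence $v$ examines a given token at most twice at each level $j$, and only if both endpoints lie in $Z_{j-1}$. The number of examinations is
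\[
O\Bigl(q\sum_{j\ge0}e(Z_j)\Bigr)=O(q\lambda|V|/\tau).
\]
We keep active nodes in buckets by level. The lowest active level drops by at most one per push, so finding $v$ takes amortized constant time. The bound follows from $q\lambda|V|\le4m+n\lambda/\theta$ and $1/\tau\le4\lambda/\theta$.
\end{proof}

The same subroutine estimates $\lambda$.

\begin{lemma}\label{lem:estimate}
Within the time bound of Lemma~\ref{lem:flow}, we can find $D$ with $\ds(D)\ge\lambda-2\theta$.
\end{lemma}

\begin{proof}
For $\theta=\theta_0$, take $D_0$. Given a solution $D'$ for $2\theta$, apply Lemma~\ref{lem:flow} with $Z=V$ and $w\equiv\mu$ for each multiple $\mu$ of $\theta$ in $[\ds(D')-\theta,\ds(D')+4\theta]$, and keep the densest output. One of these at most six values has $\lambda-\theta\le\mu<\lambda$. For it the maximum in the lemma is positive, so $Y\ne\emptyset$ and $\ds(Y)\ge\mu-\theta$. The running times over all scales form a geometric series.
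\end{proof}

Let $\theta_1$ be the largest power of two that is at most $\eta\theta_0/100$, and let $D$ be the set from Lemma~\ref{lem:estimate} for $\theta_1$. For each power of two $\theta\in[\theta_1,\theta_0]$, put $\mu=\theta\lceil\ds(D)/\theta\rceil$, so that $|\mu-\lambda|\le2\theta$. Define prices
\[
c^\theta_v=\begin{cases}\mu-23\theta&v\in S,\\ \mu+23\theta&v\notin S.\end{cases}
\]

\begin{algorithm}[ht]
\caption{Densest subgraph by repeated correction}\label{alg:ds}
$T\gets S\cup U$, where $U=\{v\notin S: e(v,S)>c_v^{\theta_0}\}$\;
\For{$\theta=\theta_0,\theta_0/2,\dots,\theta_1$}{
Add to $T$ the output of Lemma~\ref{lem:flow} for $Z=V\setminus T$ and $w_v=c_v^\theta-e(v,T)$\;
Remove from $T$ the output of Lemma~\ref{lem:flow} for $Z=T$ and $w_v=e(v,T)-c_v^\theta$\;
}
\Return the denser of $T$ and $D$\;
\end{algorithm}

We analyze Algorithm~\ref{alg:ds} with the submodular function
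\begin{align*}
F_\theta(X)&=c^\theta(X)-e(X)+(\lambda-\mu+23\theta)|S|\\
&=\gap(X)+(23\theta+\lambda-\mu)|S\setminus X|+(23\theta+\mu-\lambda)|X\setminus S|.
\end{align*}
The second expression shows that
\begin{equation}\label{eq:F}
\gap(X)+21\theta|X\triangle S|\le F_\theta(X)\le\gap(X)+25\theta|X\triangle S|.
\end{equation}
In particular, $F_\theta(\Hs)\le25\theta\Delta$ and $F_\theta\le F_{2\theta}$.

\begin{lemma}\label{lem:round}
If the round for $\theta$ starts with the set $P$ and ends with $T$, then
\[
F_\theta(T)\le25\theta\Delta+F_\theta(P)/4.
\]
\end{lemma}

\begin{proof}
Write $F=F_\theta$, and let $X$ be the set after the adding step. In either step, adding or removing $Y\subseteq Z$ decreases $F$ by exactly $e(Y)-w(Y)$. Let $r_1=\theta|X\triangle P|$ and $r_2=\theta|T\triangle X|$. Lemma~\ref{lem:flow} gives
\[
F(X)\le F(R)+r_1\quad\text{for all }R\supseteq P,\qquad
F(T)\le F(R)+r_2\quad\text{for all }R\subseteq X.
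\]
By \eqref{eq:F}, the triangle inequality, and the choice $R=P$,
\[
21r_1\le F(P)+F(X)\le2F(P)+r_1.
\]
So $r_1\le0.1F(P)$. In the same way, $r_2\le0.1F(X)\le0.11F(P)$. Submodularity now yields
\begin{align*}
F(T)&\le F(X\cap\Hs)+r_2\\
&\le F(\Hs)+F(X)-F(X\cup\Hs)+r_2\\
&\le F(\Hs)+r_1+r_2\le25\theta\Delta+F(P)/4.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ds} (general bound and Part 1)]
The first line of the algorithm is a threshold version of the augmentation in \cite{BNV}. Let $B=\Hs\setminus S$, $F=F_{\theta_0}$, and $c=c^{\theta_0}$. Since $U$ maximizes $\sum_{v\in U}(e(v,S)-c_v)$ over subsets of $V\setminus S$,
\begin{align*}
F(S\cup U)&\le F(S)-\sum_{v\in B}(e(v,S)-c_v)=F(S\cup\Hs)+e(B)\\
&\le\lambda|S\setminus\Hs|+25\theta_0|B|+\lambda|B|\le29\theta_0\Delta.
\end{align*}
By Lemma~\ref{lem:round}, a round that starts with $F_\theta\le100\theta\Delta$ ends with $F_\theta\le50\theta\Delta$. The next round then starts with $F_{\theta/2}\le100(\theta/2)\Delta$. By induction and \eqref{eq:F}, the final set satisfies
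\[
\gap(T)\le50\theta_1\Delta\le\eta\lambda\Delta/2\qquad\text{and}\qquad|T\triangle S|\le3\Delta.
\]
If $\Delta\le h/8$, then $|T|\ge h-4\Delta\ge h/2$, and so
\[
\ds(T)=\lambda-\gap(T)/|T|\ge(1-\eta\Delta/h)\lambda.
\]
We always have $\ds(D)\ge(1-\eta/50)\lambda$. This covers the case $\Delta>h/8$ and also gives robustness. The running times form a geometric series, and $\lambda/\theta_1=O(1/\eta)$. Part 1 follows because a partial solution has $\Delta\le2\epsilon h$.
\end{proof}

\paragraph{Probabilistic Predictions.}
Here the thresholding of \cite{BNV} is enough.

\begin{proof}[Proof of Theorem~\ref{thm:ds} (Part 2)]
Let $S=\{v:o_v\ge1/2\}$. Each node of $S\triangle\Hs$ contributes at least $2^{-p}$ to the error, so $\Delta\le2^p\epsilon h$.
\end{proof}

\subsection[Learning-Augmented Algorithms for Densest At-Most-k Subgraph]{Learning-Augmented Algorithms for Densest At-Most-$k$ Subgraph}

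From now on, $\Hs$ is a densest at-most-$k$ subgraph. For $x\in[0,1]^V$, let
\[
Q(x)=\sum_{uv\in E}x_ux_v.
\]
We give linear constraints that $g$ satisfies and that force $Q(x)\ge\lambda\|x\|^2$. Maximizing $\|x\|^2$ over these constraints is not a convex problem, but the prediction tells us in which direction to look for a long vector.

We start with a standard fact behind the dual of Charikar's linear program \cite{Charikar}.

\begin{proposition}\label{prop:split}
The edges inside $\Hs$ can be split fractionally between their endpoints so that every node of $\Hs$ receives exactly $\lambda$.
\end{proposition}

\begin{proof}
If a set $E'$ of these edges has endpoint set $X$, then $X$ is feasible and $|E'|\le\lambda|X|$. By the fractional form of Hall's theorem, some split gives every node at most $\lambda$. The total is $\lambda h$, so equality holds at every node.
\end{proof}

For each ordered pair $(v,u)$ of adjacent nodes, let $z_{vu}\ge0$ represent the share of the edge that $v$ receives. Consider the constraints
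\begin{equation}\label{eq:LP}
z_{vu}+z_{uv}\le\min\{x_u,x_v\}\quad(uv\in E),\qquad
\sum_{u}z_{vu}\ge\rho\,x_v\quad(v\in V).
\end{equation}
They resemble the degree constraints of Bhaskara et al.\ \cite{BCCFV}, except that the two endpoints must share each edge. By Proposition~\ref{prop:split}, they can be met with $x=g$ and $\rho=\lambda$.

\begin{lemma}\label{lem:key}
If $(x,z)$ satisfies \eqref{eq:LP}, then $Q(x)\ge\rho\|x\|^2$.
\end{lemma}

\begin{proof}
For every edge $uv$,
\[
x_ux_v=\max\{x_u,x_v\}\min\{x_u,x_v\}\ge x_vz_{vu}+x_uz_{uv}.
\]
Summing over the edges gives $Q(x)\ge\sum_vx_v\sum_uz_{vu}\ge\rho\sum_vx_v^2$.
\end{proof}

To turn $x$ into a set, we apply pipage rounding \cite{AS} to nonadjacent pairs.

\begin{lemma}\label{lem:pipage}
Let $t\le k$ be a positive integer and let $x\in[0,1]^V$ have $x(V)\le t$. In $O(n+m)$ time, we can find a feasible set of density at least
\[
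\min\left\{\lambda,\ \frac{Q(x)-\lambda/2}{t}\right\}.
\]
If $x=g$ and $t=h$, the set is $\Hs$.
\end{lemma}

\begin{proof}
Increase coordinates until $x(V)=t$, which cannot decrease $Q$. If two fractional nodes are nonadjacent, then $Q$ changes linearly as mass moves from one to the other. So we can make one of them integral without decreasing $Q$. Repeat until the fractional nodes form a clique $K$.

Let $I=\{v:x_v=1\}$ and $f=x(K)$, which is an integer. Then
\[
Q(x)=e(I)+\sum_{v\in K}x_v\,e(v,I)+\frac12\Bigl(f^2-\sum_{v\in K}x_v^2\Bigr).
\]
Let $T$ consist of $I$ and the $f$ nodes of $K$ with the largest $e(v,I)$. Then $|T|=t$ and
\[
e(T)\ge e(I)+\sum_{v\in K}x_v\,e(v,I)+\binom f2
=Q(x)-\frac12\sum_{v\in K}x_v(1-x_v)\ge Q(x)-\frac{|K|}8.
\]
If $|K|<2\lambda+1$, then $|K|/8\le\lambda/2$, and $T$ is dense enough. Otherwise any $\min\{|K|,k\}$ nodes of $K$ have density at least $\lambda$, because $k\ge2\lambda+1$. We return the denser of these two candidates.

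For the running time, process the nodes in turn and maintain $K$ among those processed. A fractional node $v$ marks its neighbors and scans $K$, exchanging mass with each nonneighbor. It stops when it becomes integral, and otherwise joins $K$. Every exchange but the last removes a node from $K$, so all scans take $O(n+m)$ time. To choose the direction of an exchange we need two partial derivatives of $Q$. The one at $v$ is constant during its turn. The one at $u\in K$ is $x(K)-x_u$ plus the sum of $x$ over the neighbors of $u$ outside $K$. We store $x(K)$ and these sums. A node updates the sums of its neighbors only when it ends its turn, enters $K$, or leaves $K$.
\end{proof}

\paragraph{The Squared Cosine Guarantee.}
Rounding may lose $\lambda/2$ edges. Algorithm~\ref{alg:amk} recovers them by guessing the true labels of two nodes.

\begin{algorithm}[ht]
\caption{Densest at-most-$k$ subgraph from a prediction $o$}\label{alg:amk}
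\ForEach{$t\in\{2,\dots,k\}$, $\rho\in\{1/t,2/t,\dots,m/t\}$, nodes $u_1\ne u_2$, and bits $b_1,b_2$}{
Maximize $\langle o,x\rangle$ subject to \eqref{eq:LP}, $z\ge0$, $x\in[0,1]^V$, $x(V)=t$, $x_{u_1}=b_1$, $x_{u_2}=b_2$\;
If this linear program is feasible, round $x$ with Lemma~\ref{lem:pipage}\;
}
\Return the densest set found\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:amk} (general bound)]
Let $\gamma=\cos^2(o,g)$. Projecting $g$ onto the line through $o$ gives
\begin{equation}\label{eq:cos}
\min_{s\ge0}\|s\,o-g\|^2=(1-\gamma)h.
\end{equation}
Let $s$ attain the minimum, and let $u_1,u_2$ be the two nodes with the largest errors $|s\,o_v-g_v|$. Let $y$ agree with $g$ on these two nodes and with $s\,o$ elsewhere.

Consider the iteration with these nodes, $b_i=g_{u_i}$, $t=h$, and $\rho=\lambda$. Since $g$ is feasible, the optimum $x$ has $\langle o,x-g\rangle\ge0$. Since $x-g$ vanishes at $u_1$ and $u_2$, we also have $\langle y,x-g\rangle\ge0$.

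Suppose that both errors are at least $1/2$. Then $\|y-g\|^2\le(1-\gamma)h-1/2$, and so
\[
\|x\|^2\ge2\langle y,x\rangle-\|y\|^2\ge2\langle y,g\rangle-\|y\|^2=h-\|y-g\|^2\ge\gamma h+\frac12.
\]
Lemma~\ref{lem:key} gives $Q(x)-\lambda/2\ge\gamma\lambda h$, and Lemma~\ref{lem:pipage} gives density at least $\gamma\lambda$.

Otherwise $y_v>1/2$ on $\Hs$ and $y_v<1/2$ elsewhere. Then $g$ is the unique maximizer of $\langle y,\cdot\rangle$ among vectors in $[0,1]^V$ with sum $h$. Hence $x=g$, and the rounding returns $\Hs$.
\end{proof}

\paragraph{Linear Time.}
We next solve a relaxed program approximately, by the usual method of playing a no-regret algorithm against best responses (see, e.g., \cite{AHK}). Only the total violation of the constraints matters, so the number of rounds can be independent of $n$. The difficulty is that a few predicted nodes may have very many neighbors among the other nodes chosen in a round. We handle this by capping what each node receives.

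\begin{lemma}\label{lem:solver}
Let $o\in[0,1]^V$ vanish outside $S$. Suppose we are given $\tau\in(0,1/2]$, $L\ge1$, $t\ge h$, and $\rho\in[1/2,\lambda]$ with $|S|\le Lt$ and $e(S)\le L\rho t$. In $(n+m)\cdot\mathrm{poly}(L/\tau)$ time, we can find $x\in[0,1]^V$ with $x(V)\le t$ and
\[
Q(x)\ge\rho\bigl(h-\|o-g\|^2\bigr)-3\tau\rho t.
\]
\end{lemma}

\begin{proof}
We keep variables $z_{vu}\in[0,1]$ only for edges inside $S$. For $v\in S$, a variable $a_v\ge0$ stands for the amount received from edges leaving $S$. Define the objective $P(x)=\rho(2\langle o,x\rangle-\|o\|^2)$ and the violations
\[
\phi_v=\rho x_v-a_v-\sum_uz_{vu},\qquad
\phi_{vu}=z_{vu}+z_{uv}-x_v,\qquad
\phi_0=3\rho(x(V)-t).
\]
Here $v$ ranges over $S$, and $(v,u)$ over ordered adjacent pairs in $S$. Note that $P(x)\le\rho\sum_{v\in S}x_v^2$ and $P(g)=\rho(h-\|o-g\|^2)$.

Let $B=\Hs\setminus S$. Scaling the split in Proposition~\ref{prop:split} by $\rho/\lambda$ gives a point $(g,z^\star,a^\star)$ at which every violation is at most zero, and $a_v^\star\le\min\{\rho g_v,e(v,B)\}$.

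\emph{One round.} Given a multiplier $\pi_i\in[0,1]$ for each violation $\phi_i$, let
\[
\mathcal L(x,z,a)=P(x)-\tau\rho\,x(V\setminus S)-\sum_i\pi_i\phi_i.
\]
Then $\mathcal L(g,z^\star,a^\star)\ge P(g)-\tau\rho h$. We construct a point that is nearly as good. Set each $z_{vu}$, and each $x_v$ with $v\in S$, to $1$ if its coefficient in $\mathcal L$ is positive, and to $0$ otherwise. The other variables contribute
\[
\sum_{v\in S}\pi_va_v-\mu\,x(V\setminus S),\qquad\text{where }\mu=\tau\rho+3\rho\pi_0.
\]
Set them to zero, let $C=\lceil\rho/\tau\rceil\le2\rho/\tau$, and scan the nodes $u\notin S$. Let $s_u$ be the sum of $\pi_v$ over the neighbors $v\in S$ of $u$ that currently have $a_v<C$. If $(1-\tau)s_u\ge\mu$, set $x_u=1$ and increase each of those $a_v$ by one. Let $Z=\{v\in S:a_v=C\}$ at the end. Since $\sum_v\pi_va_v=\sum_{u\notin S}x_us_u$,
\begin{align*}
\sum_{v\in S}\pi_va_v-\mu\,x(V\setminus S)
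&=\tau\sum_{v\in S}\pi_va_v+\sum_{u\notin S}\bigl((1-\tau)s_u-\mu\bigr)^+\\
&\ge\rho\sum_{v\in Z}\pi_v+(1-\tau)\sum_{v\in S\setminus Z}\pi_v\,e(v,B)-\mu|B|\\
&\ge\sum_{v\in S}\pi_va_v^\star-\mu|B|-\tau\rho h.
\end{align*}
Thus in $O(n+m)$ time we obtain a point with
\begin{equation}\label{eq:response}
\mathcal L(x,z,a)\ge P(g)-2\tau\rho t
\qquad\text{and}\qquad
a_v\le\sum_{u\notin S:\,uv\in E}x_u\quad(v\in S).
\end{equation}
Also $\tau\rho\,x(V\setminus S)\le\sum_v\pi_va_v\le C|S|$, so $x(V)\le3|S|/\tau^2$. Hence $|\phi_i|\le M_i$, where
\[
M_v=\rho+C+e(v,S),\qquad M_{vu}=2,\qquad M_0=3\rho(t+3|S|/\tau^2).
\]
By our assumptions, $\sum_iM_i=O(L\rho t/\tau^2)$.

\emph{Averaging.} Run $J$ rounds, starting from $\pi=0$. After each round, add $\phi_i/(M_i\sqrt J)$ to $\pi_i$ and clip it to $[0,1]$. This is online gradient ascent on $[0,1]$ with gradients bounded by $M_i$, whose regret is at most $M_i\sqrt J$ \cite{Zinkevich}. That is, writing a bar for the average over rounds,
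\[
\overline{\pi_i\phi_i}\ \ge\ \bigl(\overline{\phi_i}\bigr)^+-M_i/\sqrt J.
\]
Choose $J=O(L^2/\tau^6)$ so that $\sum_iM_i/\sqrt J\le\tau\rho t$. From now on, let $(x,z,a)$ be the average point. Since $P$ and the $\phi_i$ are affine, \eqref{eq:response} gives
\[
R:=P(x)-\sum_i\phi_i^+\ge P(g)-3\tau\rho t.
\]
As in Lemma~\ref{lem:key}, each edge inside $S$ has $x_ux_v\ge x_vz_{vu}+x_uz_{uv}-\phi_{vu}^+-\phi_{uv}^+$. The bound on $a_v$ in \eqref{eq:response} survives averaging. Therefore
\begin{align*}
Q(x)&\ge\sum_{v\in S}x_v\Bigl(a_v+\sum_uz_{vu}\Bigr)-\sum_{(v,u)}\phi_{vu}^+\\
&\ge\rho\sum_{v\in S}x_v^2-\sum_{v\in S}\phi_v^+-\sum_{(v,u)}\phi_{vu}^+\ \ge\ R+\phi_0^+.
\end{align*}

\emph{Restoring the size bound.} If $R\le0$, return the zero vector. Otherwise, if $x(V)\le t$, return $x$. In the remaining case, write $x(V)=(1+\beta)t$ with $\beta>0$. Then
\[
0<R\le\rho(1+\beta)t-3\rho\beta t,
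\]
so $\beta<1/2$ and $R\le\rho t$. We return $x/(1+\beta)$, at which $Q$ is at least
\[
\frac{R+3\rho\beta t}{(1+\beta)^2}\ge\frac{1+3\beta}{(1+\beta)^2}\,R\ge R.\qedhere
\]
\end{proof}

It remains to guess $t$ and $\rho$ without paying a factor of $\log n$.

\begin{lemma}\label{lem:linear}
Given $\eta\in(0,1)$ and $o\in[0,1]^V$ with $\|o-g\|^2\le\epsilon h$ for an unknown $\epsilon$, we can find a feasible set of density at least $(1-\epsilon-\eta)\lambda$ in $(n+m)\cdot\mathrm{poly}(1/\eta)$ time.
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1-\eta$. Let $\tau=\eta/8$ and $S=\{v:o_v\ge\tau\}$, and set $o$ to zero outside $S$. Now $\|o-g\|^2\le\epsilon'h$, where $\epsilon'=\epsilon+2\tau\le1-\tau$. Each node of $\Hs\setminus S$ contributes $1$ to this error, and each node of $S\setminus\Hs$ contributes at least $\tau^2$. Hence
\begin{equation}\label{eq:size}
\tau h\le(1-\epsilon')h\le|\Hs\cap S|\le|S|\le2h/\tau^2.
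\end{equation}
This determines $h$ within a factor $\mathrm{poly}(1/\tau)$. By trying $\mathrm{poly}(1/\tau)$ values $t=\min\{k,\lfloor(1+\tau)^i\rfloor\}$, we may assume $h\le t\le(1+\tau)h$.

Let $U$ consist of the $t$ nodes outside $S$ with the most neighbors in $S$, or all of $V\setminus S$ if there are fewer. As in \cite{BNV}, the inequality $e(\Hs\setminus S)\le\lambda|\Hs\setminus S|$ gives
\[
e(S)+e(U,S)\ge e(\Hs)-e(\Hs\setminus S)\ge\lambda|\Hs\cap S|\ge\tau\lambda h.
\]
By averaging over subsets of size $h$, any $N\ge h$ nodes induce at most $\lambda h\frac{N(N-1)}{h(h-1)}\le2\lambda N^2/h$ edges. Since $|S\cup U|\le4h/\tau^2$, we get $e(S)+e(U,S)\le32\lambda h/\tau^4$. So $\lambda$ is also determined within a factor $\mathrm{poly}(1/\tau)$. By trying $\mathrm{poly}(1/\tau)$ values $\rho=(1+\tau)^i/2$ with $i\ge0$, we may assume $\lambda/(1+\tau)\le\rho\le\lambda$. Wrong guesses take the same time, and we keep the densest feasible output.

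Apply Lemma~\ref{lem:solver} with $L=64/\tau^4$, followed by Lemma~\ref{lem:pipage}. The resulting ratio is at least
\begin{equation}\label{eq:ratio}
\frac{1-\epsilon'}{(1+\tau)^2}-3\tau-\frac1{2h}\ \ge\ 1-\epsilon'-5\tau-\frac1{2h}.
\end{equation}
This suffices when $h\ge1/\tau$.

If $h<1/\tau$, then $|S|\le2/\tau^3$. Whenever $S$ is this small, we repeat the last step for every vector $o'$ obtained by resetting at most two coordinates in $S$ to values in $\{0,1\}$. For each $o'$ and each integer $0\le j\le1/\tau$, we also try the set $A=\{v:o'_v>1/2\}$ together with the $j$ other nodes that have the most neighbors in $A$.

If two nodes of $S$ have $|o_v-g_v|\ge1/2$, then correcting them lowers $\epsilon'$ by $1/(2h)$, which cancels the last term of \eqref{eq:ratio}. Otherwise some $o'$ gives $A=\Hs\cap S$. The choice $j=|\Hs\setminus S|$ then gives $h$ nodes with at least $e(\Hs)-e(\Hs\setminus S)\ge(1-\epsilon')\lambda h$ edges, by \eqref{eq:size}.
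\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amk} (Parts 1 and 2)]
By \eqref{eq:cos}, $\cos^2(o,g)\ge1-\|o-g\|^2/h$. In view of the general bound and Lemma~\ref{lem:linear}, it suffices to convert each kind of prediction to one with small squared error.

For Part 1, let $o$ equal $1-\epsilon$ on $S$ and $0$ elsewhere. Then
\begin{align*}
\|o-g\|^2&=\epsilon^2h+(1-\epsilon^2)|\Hs\setminus S|+(1-\epsilon)^2|S\setminus\Hs|\\
&\le(2\epsilon-\epsilon^2)h=\bigl(1-(1-\epsilon)^2\bigr)h.
\end{align*}
The polynomial-time algorithm needs only $S$, because scaling $o$ does not change the cosine. For linear time, we try all values of $\epsilon$ on a grid in $[0,1]$ with step at most $\eta/4$, and use Lemma~\ref{lem:linear} with $\eta/2$. Rounding $\epsilon$ up to the grid loses at most $\eta/2$.

For Part 2 with $p\le2$, we have $|o_v-g_v|^2\le|o_v-g_v|^p$. For $p>2$, let $f(s)$ be $\frac12+\frac p2(s-\frac12)$ clipped to $[0,1]$. The convex function $\frac12(2s)^{p/2}$ lies above its tangent at $s=1/2$, so $f(s)\le\frac12(2s)^{p/2}$. Since $f(1-s)=1-f(s)$,
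\[
|f(o_v)-g_v|^2=f(|o_v-g_v|)^2\le2^{p-2}|o_v-g_v|^p.
\]
We therefore use the prediction $(f(o_v))_{v\in V}$.
\end{proof}

\section{Lower Bound}\label{sec:hard}

We use the hypothesis of Raghavendra and Steurer \cite{RS} for regular weighted graphs, as in \cite[Conjecture 2]{Manurangsi}. Represent such a graph by a symmetric nonnegative $n_0\times n_0$ matrix $w$ with row sums $1$, and let $w[X]=\sum_{i,j\in X}w_{ij}$.

\begin{hypothesis}[Small Set Expansion]
For every $\zeta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some set $X$ of size $\delta n_0$ has $w[X]\ge(1-\zeta)|X|$.
\item No: every set $X$ of size $\delta n_0$ has $w[X]\le\zeta|X|$.
\end{itemize}
\end{hypothesis}

Manurangsi \cite{Manurangsi} used this hypothesis to hide a dense set in his hardness proof for densest at-least-$k$ subgraph. We must also ensure that every optimal solution is close to the prediction. To do so, we attach the predicted set by random edges that raise the density of any set in proportion to the number of predicted nodes it contains. Since an algorithm may return a very small set, we call it repeatedly and collect its outputs, as in \cite{AC}.

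\paragraph{Construction.}
Fix $\epsilon$ and $\eta$. Choose $0<\sigma<\min\{\epsilon,\eta/4\}$ so that $\beta=\epsilon-\sigma$ is rational, and let $\alpha=1-\beta$. Choose $\xi>0$ sufficiently small in terms of these constants, and then $\zeta\le\xi$ sufficiently small. Take an instance $w$ for this $\zeta$, where we may assume $n_0$ is large.

Choose an integer $N=\Theta(n_0^4)$ for which $k=\delta n_0N/\beta$ is an integer. Let $\Lambda=N/2$ and $\kappa=(1+\sigma)\Lambda/k$, so that $2\kappa\le1$. The nodes of $G$ are a set $W$ with $N$ copies of each index $i$, and a set $S$ of $\alpha k$ new nodes. We join pairs of distinct nodes independently:
\begin{itemize}
\item a copy of $i$ and a copy of $j$ with probability $w_{ij}$;
\item a node of $S$ and a node of $W$ with probability $\kappa$;
\item two nodes of $S$ with probability $2\kappa$.
\end{itemize}
For a node set $T$, let $e_S(T)$ count the edges inside $T$ that have an endpoint in $S$. Let $y=y(T)$ be the vector in which $y_i$ is the fraction of the copies of $i$ that lie in $T$.

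\begin{lemma}\label{lem:random}
With probability $1-o(1)$, every node set $T$ satisfies
\[
\bigl|e_S(T)-\kappa|T\cap S||T|\bigr|\le\xi\Lambda|T|
\qquad\text{and}\qquad
\Bigl|e(T\cap W)-\tfrac{N^2}2\,y^\top wy\Bigr|\le\xi\Lambda|T|.
\]
\end{lemma}

\begin{proof}
Each edge count is a sum of at most $n^2/2$ independent indicators, and its mean is within $n$ of the stated value. By Hoeffding's inequality, it deviates from its mean by more than $n^{3/2}$ with probability at most $2e^{-4n}$. Take a union bound over all $T$. The counts and the stated values also lie in $[0,|T|^2]$. So each error is at most $\min\{|T|^2,2n^{3/2}\}\le2n^{3/4}|T|$. Finally, $n=O(n_0N)$ implies $n^{3/4}=o(\Lambda)$.
\end{proof}

Assume from now on that the conclusion of Lemma~\ref{lem:random} holds.

\begin{lemma}\label{lem:no}
In the No case, every $R\subseteq W$ with $|R|\le2k$ has $e(R)<3\xi\Lambda k$.
\end{lemma}

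\begin{proof}
Let $y=y(R)$, so that $\sum_iy_i\le2\delta n_0/\beta$. Put each index $i$ in a random set $X$ independently with probability $y_i$. Then $y^\top wy\le\mathbb E\,w[X]$. Split $X$ into $j\le1+3|X|/(\delta n_0)$ parts of size at most $\delta n_0/2$. Any two parts lie in a common set of size $\delta n_0$, so $w[X]\le j^2\zeta\delta n_0$. Since $\mathbb E|X|^2\le(\sum_iy_i)^2+\sum_iy_i$, we have $\mathbb E\,j^2=O(1/\beta^2)$. Therefore
\[
e(R)\le O(\zeta/\beta^2)\,\Lambda k+2\xi\Lambda k<3\xi\Lambda k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:yes}
In the Yes case, suppose that at most $3\xi\Lambda k$ edges inside $W$ are deleted. Then every optimal solution $\Hs$ of the remaining graph has $\ds(\Hs)\ge\Lambda$ and $|S\triangle\Hs|\le\epsilon|\Hs|$.
\end{lemma}

\begin{proof}
The set $S$ and the copies of the promised set $X$ together have $k$ nodes. By Lemma~\ref{lem:random}, this gives
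\[
\ds(\Hs)/\Lambda\ge(1+\sigma)\alpha+(1-\zeta)\beta-5\xi\ge1+\sigma\alpha-6\xi\ge1.
\]
Let $a=|\Hs\cap S|$ and $h=|\Hs|$. Since $y^\top wy\le\sum_iy_i$, Lemma~\ref{lem:random} also gives
\[
\ds(\Hs)/\Lambda\le(1+\sigma)\frac ak+\frac{h-a}h+2\xi.
\]
Combining the two bounds,
\[
\sigma\Bigl(\alpha-\frac ak\Bigr)+\Bigl(\frac ah-\frac ak\Bigr)\le8\xi.
\]
Both terms are nonnegative. Hence $a/k=\alpha-O(\xi)$, and then $h/k=1-O(\xi)$, with constants depending only on $\sigma$ and $\alpha$. It follows that
\[
\frac{|S\triangle\Hs|}h=\frac{\alpha k+h-2a}h=\beta+O(\xi)\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such an algorithm exists. By repeating it and keeping the densest feasible output, we make its failure probability exponentially small. We also stop any call that exceeds its polynomial time bound.

Start with $R=\emptyset$. In each round, run the algorithm on $(G,k,S)$ to get a set $T$. Add $T\cap W$ to $R$, and delete the edges inside $T\cap W$ from $G$. Reject if a round deletes no edge. Stop once at least $3\xi\Lambda k$ edges have been deleted in total, and accept if and only if $|R|\le2k$.

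All deleted edges lie inside $R$. By Lemma~\ref{lem:no}, we therefore reject in the No case.

In the Yes case, Lemma~\ref{lem:yes} shows that every call satisfies the promise, so $\ds(T)\ge(1-\epsilon+\eta)\Lambda$. On the other hand,
\[
\frac{e_S(T)}{|T|}\le\bigl((1+\sigma)\alpha+\xi\bigr)\Lambda\le(1-\epsilon+2\sigma+\xi)\Lambda\le(1-\epsilon+3\eta/4)\Lambda.
\]
So each round deletes at least $\eta\Lambda|T|/4>0$ edges. The rounds before the last thus add at most $12\xi k/\eta\le k$ nodes to $R$, and the last adds at most $k$. Hence we accept. This decides the Small Set Expansion instance in randomized polynomial time, contradicting the assumptions.
\end{proof}

\section{Conclusion}

For densest subgraph, linear time suffices to make the loss any fixed fraction of the prediction error. For densest at-most-$k$ subgraph with absolute or squared error, the best possible loss equals the error, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

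Some gaps remain. For a $(1-\epsilon)$-partial solution, which allows $\epsilon h$ mistakes of each kind, we place the threshold only between $(1-\epsilon)^2$ and $1-\epsilon$. We also do not determine it for $p>2$. Finally, the polynomial in $1/\eta$ in Theorem~\ref{thm:amk} has large degree, and we have not evaluated the algorithms experimentally.

\end{document}
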